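# The Size of the Unbiased Sample Needed to Recover a Causal Effect from Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample collected under selection can often be corrected with a second, unbiased source that records only some of the variables. Graphical methods treat this source as an exact distribution, although it may be a small pilot study. We ask how many units the pilot must contain when the biased distribution is known exactly. The answer is governed by the number $r$ of times that the recursive procedure of Correa, Tian, and Bareinboim divides recovered mechanisms out of the biased distribution. Consider $n$ variables with bounded in-degree, bounded c-components, and mechanisms bounded away from zero. We prove that $O(n^r/\varepsilon^2)$ units suffice to estimate the output of the procedure within $\varepsilon$, whatever the selection mechanism. We then prove that the exponent is optimal for every $r$: for each $\gamma>0$, there are such models in which every estimator needs $\Omega(n^{r-\gamma}/\varepsilon^2)$ units. In the same models, recording one more binary variable reduces the requirement to $O(1/\varepsilon^2)$.

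## Introduction

Large datasets in the empirical sciences are seldom random samples. Biobanks enroll volunteers, and hospital records describe those who sought care. A causal analysis of such data faces both confounding and selection bias, and neither shrinks as more records are collected (Pearl 2000; Heckman 1979).

One remedy is to measure some of the variables on a random sample of the population. Bareinboim, Tian, and Pearl (2014) gave graphical conditions under which such external data make a quantity *recoverable*, and Correa, Tian, and Bareinboim (2018) characterized recovery by covariate adjustment. Building on Bareinboim and Tian (2015), Correa, Tian, and Bareinboim (2019), henceforth CTB, went beyond adjustment with the algorithm IDSB and its recursive subroutine RCE. The subroutine recovers some mechanisms and divides them out of the biased distribution. This creates new independences, which let it use the same external data again.

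CTB name pilot studies as a source of external data, but their analysis takes the external distribution as known. This leaves a basic question: *how large must the pilot be?* For adjustment, $O(1/\varepsilon^2)$ units suffice, since the effect is the mean of a known bounded function. RCE instead manipulates an external table that may have exponentially many cells, and feeds its own estimates back into later steps.

The closest quantitative results concern unbiased data. Schulman and Srivastava (2016) showed that identification under latent confounding can have condition number $\exp(n^{0.49})$. With bounded in-degree, bounded c-components, and a positivity condition, Bhattacharyya et al. (2021) learned identifiable distributions $P_{\mathbf x}(\mathbf v\setminus\mathbf x)$, for bounded $|\mathbf X|$, from a nearly linear number of complete records. Choo et al. (2024) analyzed high-dimensional adjustment. Ding and Zhang (2026) gave upper bounds on error propagation along chains of identification steps in linear models. For biased data, Cortes et al. (2008) studied estimated sampling weights, and Harding, Singh, and Kandasamy (2026) studied the allocation of a budget among sources. Recent identification results under selection (Chen and Mooij 2026; Qiu et al. 2026) concern exact input distributions. To our knowledge, the pilot size required by recursive recovery has not been studied.

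Our contributions are as follows:

- We show that a factor recovered after $r$ divisions can be estimated from $O(n^r/\varepsilon^2)$ unbiased units. Latent confounders are allowed, and selection may depend on any number of variables.
- We show that no estimator improves the exponent, for any $r$, even without latent confounders. Thus an unlimited biased sample does not restore the nearly linear rate available from complete records. With unbounded $r$, the pilot may need $2^{n^{1/8}}$ units.

Proofs not given in the text are in the appendices.

## Structural Models, Derivations, and Pilot Studies

We consider structural causal models with an acyclic diagram $\mathcal G$ over $n$ finite variables $\mathbf V$ and a childless selection indicator $S$. The sets $Pa(\mathbf C)$, $An(\mathbf C)$, and $De(\mathbf C)$ of parents, ancestors, and descendants include $\mathbf C$ itself. The subgraph induced by $\mathbf H$ is $\mathcal G_{\mathbf H}$, and its *c-components* are its connected components under bidirected edges.

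The biased distribution is $B(\mathbf v)=P(\mathbf v\mid S=1)$, which we assume positive. The pilot records a set $\mathbf T^0\subseteq\mathbf V$. Let $\mathbf T$ consist of $\mathbf T^0$ and the variables that it separates from $S$. Since $P(\mathbf t)=P(\mathbf t^0)B(\mathbf t\setminus\mathbf t^0\mid\mathbf t^0)$, knowing $B$ lets us complete each pilot record to a draw from $P(\mathbf t)$.

The *c-factor* $Q[\mathbf H]$ is the distribution of $\mathbf H$ under an intervention on $\bar{\mathbf H}=\mathbf V\setminus\mathbf H$. We use three standard facts (Tian and Pearl 2002; Tian 2002).

1. If $\mathbf H'$ is ancestral in $\mathcal G_{\mathbf H}$, then $Q[\mathbf H']=\sum_{\mathbf H\setminus\mathbf H'}Q[\mathbf H]$.
2. $Q[\mathbf H]$ is the product of $Q[\mathbf C]$ over the c-components $\mathbf C$ of $\mathcal G_{\mathbf H}$. For any topological order of $\mathcal G_{\mathbf H}$,
$$Q[\mathbf C]=\prod_{V_i\in\mathbf C}\phi_i,\qquad \phi_i=P_{\bar{\mathbf h}}(v_i\mid\text{predecessors of }V_i\text{ in }\mathbf H).\tag{1}$$
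Here $\phi_i$ depends only on $Pa(\mathbf C_i)$, where $\mathbf C_i$ is the c-component of $V_i$ in the subgraph on $V_i$ and its predecessors.
3. When the procedure IDENTIFY succeeds, it computes $Q[\mathbf E]$ from $Q[\mathbf C]$, for $\mathbf E\subseteq\mathbf C$, by marginalizations, products, and quotients. Their number is bounded in terms of $|\mathbf C|$.

For $\mathbf H\ni S$, define
$$F[\mathbf H](\mathbf v)=Q[\mathbf H](\mathbf v,S=1)/P(S=1),$$
so that $F[\mathbf V\cup\{S\}]=B$. Let $\mathbf O_{\mathbf H}=\mathbf T\setminus De(\bar{\mathbf H})$. Let $\mathbf T_{\mathbf H}$ consist of $\mathbf O_{\mathbf H}$ and the variables that it separates from $S$ in $\mathcal G_{\mathbf H}$. Call a c-component $\mathbf C$ of $\mathcal G_{\mathbf H}$ *accessible* if $S\notin\mathbf C$ and, within $\mathcal G_{\mathbf H}$,
$$Pa(\mathbf C\cap An(S))\subseteq\mathbf T_{\mathbf H}.$$
Every component that satisfies CTB's Theorem 3 is accessible. The factor of an accessible component is determined by $F[\mathbf H]$ and $P(\mathbf t)$, as the proof of Lemma 4 shows.

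**Definition 1 (Derivation).** *A derivation starts from $B$ and applies the following steps to tables already obtained.*

- *Marginalize: from $F[\mathbf H]$, obtain $F[\mathbf H']$ for a set $\mathbf H'\ni S$ that is ancestral in $\mathcal G_{\mathbf H}$.*
- *Read: from $F[\mathbf H]$, obtain the factor of one accessible component, and optionally apply* IDENTIFY *to it.*
- *Divide: obtain $F[\mathbf H\setminus\mathbf C]=F[\mathbf H]/Q[\mathbf C]$. Either $\mathbf C$ is a nonempty union of accessible components, and the step has width $|\mathbf C|$; or $\mathbf C$ is one component of $\mathcal G_{\mathbf H}$ whose factor has already been read, and the step has width 1.*

*The depth of the derivation is its number of divisions.*

A successful run of RCE, with its failed side calls discarded, is a derivation. Its line 1 marginalizes, its line 3(a) reads, and its lines 3(b) and 4 perform the two kinds of division.

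**Definition 2 (Locality and Positivity).** *A diagram is $d$-local if $|Pa(\mathbf C)|\le d$ for every c-component $\mathbf C$ of $\mathcal G_{\mathbf V}$. A model is $\delta$-positive if $P(v_i\mid pa_i,u_i)\ge\delta$ for all $V_i\in\mathbf V$ and all values. Here $u_i$ denotes the latent causes that $V_i$ shares with other nodes; private noise is averaged out.*

Positivity implies that each variable has at most $1/\delta$ values. Neither condition restricts the mechanism of $S$ or the edges into it.

**Definition 3 (Pilot Size).** *Fix $\mathcal G$, the domains, $\mathbf T^0$, and a target probability. An estimator receives $B$ exactly and $m$ independent draws from $P(\mathbf t^0)$. The pilot size $m^*(\delta,\varepsilon)$ is the least $m$ for which some estimator is within $\varepsilon$ of the target with probability at least $2/3$ in every $\delta$-positive model.*

We count unbiased units and place no limit on computation.

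## Estimation from a Pilot Study

**Theorem 1.** *Let $\mathcal G$ be $d$-local, and let $Q[\mathbf E]$ have a derivation of depth $r$ with widths $n_1,\dots,n_r$. For $\varepsilon,\alpha\in(0,1)$, there is an estimator that uses at most*
$$L\;\frac{n_1n_2\cdots n_r}{\varepsilon^2}\,\log\frac2\alpha$$
*pilot units and, in every $\delta$-positive model, satisfies $\max_{\mathbf v}|\log(\hat Q[\mathbf E]/Q[\mathbf E])|\le\varepsilon$ with probability at least $1-\alpha$. The constant $L$ depends only on $d,r,\delta$, and is polynomial in $1/\delta$ for fixed $d$ and $r$.*

The estimator does not need an accurate estimate of the table $P(\mathbf t)$. At each step it completes fresh pilot records using the current estimate of $F[\mathbf H]$, and estimates the small conditionals in (1) by their frequencies. A product of $k$ such estimates could have $k$ times the incoming error. We show that their first-order errors are averages of martingale differences, which reduces the loss to $\sqrt k$.

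The theorem extends to effects assembled from several factors.

**Corollary 1.** *Let $\mathcal G$ be $d$-local, and suppose $P_{\mathbf x}(\mathbf y)=\sum_{\mathbf t}P(\mathbf t)g(\mathbf t)$ with $0\le g\le1$. Suppose $g$ is built by marginalizations, products, and quotients from $B$ and $\ell$ occurrences of c-factors, each with a derivation of depth at most $r$. For fixed $d,r,\delta$,*
$$m^*(\delta,\varepsilon)=O\!\left(\frac{1+\ell^2n^r\log(\ell+1)}{\varepsilon^2}\right).$$

*Proof.* If $\ell>0$, estimate each factor with logarithmic error $\varepsilon/(4\ell)$ and failure probability $1/(6\ell)$. Maximum logarithmic errors add under products and quotients and do not grow under sums. Hence $|\hat g-g|\le e^{\varepsilon/4}-1\le\varepsilon/2$ everywhere, with probability at least $5/6$. By Chebyshev's inequality, the mean of $g$ over $\lceil6/\varepsilon^2\rceil$ records is within $\varepsilon/2$ of the effect with probability at least $5/6$. Return the mean of $\hat g$. □

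The corollary covers generalized adjustment ($\ell=0$) and every output of IDSB whose factors are supplied by RCE. IDSB can also identify factors directly in the latent projection onto $\mathbf T$. That projection need not be local, and we make no general claim about this branch.

## The Cost of a Division

The factor $n^r$ might be an artifact of following the derivation, since another estimator could exploit $B$ more fully. We now show that the exponent cannot be reduced.

Let $\mathcal G_{r,N}$ have the following edges, for $1\le i\le N$:
$$
\begin{array}{ll}
X_j\to Y_j,\quad X_j\to S,\quad Y_j\to W_{j,i}\to S&(1\le j\le r),\\[2pt]
Z_j\to W_{j,i},\quad Z_j\to Y_{j-1},\quad Y_j\to Y_{j-1}&(2\le j\le r).
\end{array}
$$
This diagram has $n=r(N+3)-1$ variables, has no bidirected edges, and is 4-local. Write $\mathbf W_j=(W_{j,1},\dots,W_{j,N})$. The pilot records all $Y_j$ and all $\mathbf W_j$. The target is the effect of $X=X_r$ on $Y=Y_r$, which is $Q[Y]$.

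**Lemma 1.** RCE *recovers $P_x(y)$ in $\mathcal G_{r,N}$ with exactly $r$ divisions, each of width at most $N+1$.*

*Proof.* Each $X_j$ is adjacent to $S$, and each path $Z_j\to Y_{j-1}\leftarrow X_{j-1}\to S$ is open given $\mathbf T^0$. Thus $\mathbf T=\mathbf T^0$. Only $\mathbf W_1$ is accessible at first, and it is divided out.

Suppose division $j-1$ has been made, where $2\le j\le r$. Then $Y_{j-1}$ has no remaining children and is summed out. No remaining member of $\mathbf V$ descends from a removed one, so $\mathbf O_{\mathbf H}=\mathbf T\cap\mathbf H$. Every path from $Z_j$ to $S$ is now blocked at some $W_{j,i}$ or at $Y_j$. The open paths at higher levels remain. Exactly $Z_j$ and $\mathbf W_j$ are therefore accessible, and division $j$ removes them. After division $r$, the variable $Y$ is not an ancestor of $S$, and its factor is read. □

Let $X_j\in\{0,1\}$, $W_{j,i}\in\{-1,1\}$, and $Y_j\in\{-1,0,1\}$, and let each $Z_j$ have $q$ values. We take $P(Y=1\mid do(X=0))$ as the target probability.

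**Theorem 2.** *Let $r\ge1$, $N\ge4$, $q\ge3$, and $0<\rho\le1/6$. Put $\Gamma=\rho\sqrt N/(600q^3)$, and assume $\Gamma\ge1$ and $(3\rho)^{2q}\le N^{-r}$. Then, in $\mathcal G_{r,N}$, for all $0<\varepsilon\le10^{-3}$,*
$$m^*\!\left(\frac1{2q},\varepsilon\right)\ \ge\ \frac{N\,\Gamma^{2(r-1)}}{1350\,\varepsilon^2}.$$

**Corollary 2.** *The following hold in $\mathcal G_{r,N}$, for suitable $q$, all large $N$, and all $\varepsilon\le10^{-3}$.*

*(i) For fixed $r$ and $\gamma\in(0,1)$, there are constants $\delta,c>0$ such that $m^*(\delta,\varepsilon)\ge c\,n^{r-\gamma}/\varepsilon^2$.*

*(ii) For fixed $r$ and some $\delta=\Theta(1/\log n)$, the pilot size equals $n^r/\varepsilon^2$ up to powers of $\log n$.*

*(iii) For $r=\lfloor N^{1/7}\rfloor$ and some $\delta\ge n^{-1/7}$, we have $m^*(\delta,\varepsilon)\ge2^{n^{1/8}}$.*

*Proof.* For (i), take $\rho=N^{-\gamma/(2r)}/3$ and $q=\lceil r^2/\gamma\rceil+2$. Then $\Gamma^2=\Theta(N^{1-\gamma/r})$.

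For the other parts, take $\rho=1/6$ and $q=\lceil(r/2)\log_2N\rceil$. With $r$ fixed, $\Gamma^2=\Theta(N/\log^6N)$. Theorem 1 and Lemma 1 supply the upper bound in (ii), because $L$ is polynomial in $1/\delta$. In (iii), $r\sim n^{1/8}$, and $\Gamma\ge2$ for large $N$. □

If the pilot also records $X$, then $P_x(y)=P(y\mid x)$ can be estimated from $O(1/(\delta\varepsilon^2))$ units. So a variable that is unnecessary for recoverability can reduce the pilot size by an arbitrarily high power of $n$.

The proof of Theorem 2 builds two models with the same biased distribution. At level 1, their mechanisms for $\mathbf W_1$ differ slightly, and this is nearly all that the pilot can detect. The difference permits a change of some size $s$ in the distribution of $Z_2$. We hide that change by moving each of the $N$ mechanisms of $\mathbf W_2$ by about $s/\sqrt N$. These moves have the same sign, so together they permit a change of about $s\sqrt N$ at the next level. After $r$ levels, a nearly invisible difference has become a difference in the effect.

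### Finite Biased Samples

The lower bound also holds when $B$ must be estimated, since an estimator that knows $B$ can simulate biased data. The upper bound then needs an assumption on $B$.

**Proposition 1.** *(i) Suppose $B$ has a known factorization along an order of $\mathbf V$ into conditionals that each involve at most $d$ variables and are at least $\delta$. Then Theorem 1 holds with $B$ replaced by $O(n^{r+1}\varepsilon^{-2}\log(2/\alpha))$ biased draws.*

*(ii) Without such an assumption, $\Omega(e^{N/8})$ biased draws can be necessary in $\mathcal G_{1,N}$, even when $P(\mathbf t)$ is known.*

The models used to prove Theorem 2 satisfy the assumption in (i). The exponent $r$ is therefore also optimal in a class where both samples have polynomial size.

## Conclusions

We determined the worst-case exponent of the pilot size for recursive recovery from selection bias. Each division costs at most a factor proportional to its width (Thm. 1), and no estimator avoids the resulting exponent (Thm. 2). A derivation thus gives a sample-size guarantee as well as a formula, which matters when choosing the variables that a pilot will record.

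The lower bound is a worst case over diagrams of a given depth, and particular diagrams may be easier. Its positivity constant also decreases as the exponent approaches $r$. The exact exponent for one fixed pair $(d,\delta)$ remains open.

## Appendix A. Proof of Theorem 1

Like Bhattacharyya et al. (2021), we propagate multiplicative errors through a derivation. We control the distribution of the error at each fixed assignment, rather than its maximum over all assignments.

Let $\|Z\|_{\psi_1}=\inf\{a>0:\mathbb E\,e^{|Z|/a}\le2\}$ be the subexponential norm. A random positive table $\hat f$ has *error at most $\eta$ on an event $\Omega$*, relative to a positive table $f$, if
$$\big\|1_\Omega\log(\hat f(\mathbf v)/f(\mathbf v))\big\|_{\psi_1}\le\eta\quad\text{for every }\mathbf v.$$
This property persists when $\Omega$ shrinks. Throughout this appendix, implicit constants are polynomial in $1/\delta$ and otherwise depend only on $d$ and the number $\alpha_0$ below.

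**Lemma 2.** *Errors add under products and quotients. If $\eta\le1$, a sum of any number of terms with error at most $\eta$ has error at most $\eta$.*

*Proof.* The first claim is the triangle inequality. For the second, $\sum\hat f/\sum f$ is a convex combination of the ratios $\hat f/f$, with nonrandom weights. Apply Jensen's inequality to the convex function $y\mapsto\max(y^{1/\eta},y^{-1/\eta})$ and take expectations. □

**Lemma 3.** *Let $\pi$ be a distribution on an ordered list of variables, in which each value has probability at least $\delta$ given the predecessors. Let $\phi_1,\dots,\phi_k$ be the conditionals of $k$ distinct variables given their predecessors, each involving at most $d$ variables.*

*Let a distribution $\hat\pi$ have error at most $\eta$ on $\Omega$, with $\hat\pi$ and $\Omega$ determined by earlier data. Given those data, take $m$ independent draws from $\hat\pi$. Let $\hat\phi_i$ be the empirical conditional frequencies, replaced by $\delta/2$ when smaller than this or undefined. Put $\zeta=\eta+m^{-1/2}$.*

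*For each $\alpha_0\in(0,1)$ there is a constant $L_0\ge4$ with the following property. If $L_0\sqrt k\,\zeta\le1$, then $\prod_i\hat\phi_i$ has error at most $L_0\sqrt k\,\zeta$ on some $\Omega'\subseteq\Omega$ with $\Pr(\Omega\setminus\Omega')\le\alpha_0$.*

*Proof. Step 1: the sampling distribution.* Put $\chi^2=\sum\pi(\hat\pi/\pi-1)^2$. Since $\eta\le1/4$, every real $y$ satisfies
$$(e^y-1)^2\le y^2e^{2|y|}\le8\eta^2e^{|y|/\eta}.$$
Hence $\mathbb E[1_\Omega\chi^2]\le16\eta^2$. Let $\Omega_1=\Omega\cap\{\chi^2\le32\eta^2/\alpha_0\}$. This event is determined by the earlier data, and $\Pr(\Omega\setminus\Omega_1)\le\alpha_0/2$.

*Step 2: linearization.* A cell of $\phi_i$ consists of a value $v_i$ and values $\mathbf a_i$ of the conditioning variables $\mathbf A_i$. For this cell, let $p_i=\pi(\mathbf a_i)\ge\delta^d$ and
$$\xi_i=1\{\mathbf A_i=\mathbf a_i\}\big(1\{V_i=v_i\}-\phi_i\big).$$
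Let $\hat p_i$ be the frequency of $\mathbf a_i$, and let $b_i$ be the sample mean of $\xi_i$. The empirical conditional frequency is $\phi_i+b_i/\hat p_i$. Consequently,
$$\log\frac{\hat\phi_i}{\phi_i}=\frac{b_i}{p_i\phi_i}+O\big(b_i^2+(\hat p_i-p_i)^2\big).\tag{2}$$
To see this, suppose first that $|\hat p_i-p_i|\le\delta^d/2$ and $|b_i|\le\delta^{d+1}/4$. No replacement then occurs, and (2) is Taylor's formula. Otherwise, the expression inside $O(\cdot)$ is bounded below and the other two terms are bounded.

On $\Omega_1$, the conditional expectation of $b_i^2+(\hat p_i-p_i)^2$ is at most $2\chi^2+2/m$. There are at most $k\delta^{-d}$ cells. By Markov's inequality, the remainders in (2), summed in absolute value over all cells, are $O(k\zeta^2)$ on an event $\Omega'\subseteq\Omega_1$ with $\Pr(\Omega_1\setminus\Omega')\le\alpha_0/2$.

*Step 3: the linear term.* Fix an assignment, which selects one cell of each $\phi_i$. The linear terms in (2) sum to the sample mean of
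$$M=\sum_{i=1}^k\frac{\xi_i}{p_i\phi_i}.$$
Under $\pi$, the summands are bounded martingale differences. Thus $\mathbb E_\pi M=0$, $\mathbb E_\pi M^2=O(k)$, and $|M|=O(k)$. On $\Omega_1$, the Cauchy–Schwarz inequality gives
$$|\mathbb E_{\hat\pi}M|\le\chi\,(\mathbb E_\pi M^2)^{1/2}=O(\sqrt k\,\eta),$$
$$\mathbb E_{\hat\pi}M^2\le\mathbb E_\pi M^2+\chi\,(\mathbb E_\pi M^4)^{1/2}=O(k+\eta k^{3/2})=O(k).$$

By Bernstein's inequality, the mean of $m$ independent centered variables with variance at most $\sigma^2$ and magnitude at most $b$ has $\psi_1$-norm $O(\sigma/\sqrt m+b/m)$ (Vershynin 2018, Ch. 2). Apply this conditionally on the earlier data. On $\Omega_1$, the sample mean of $M$ has norm $O(\sqrt k\,\zeta+k/m)$. Adding the remainders gives $O(\sqrt k\,\zeta+k\zeta^2)$, which is $O(\sqrt k\,\zeta)$ because $\sqrt k\,\zeta\le1$. □

**Lemma 4.** *Suppose $\hat F[\mathbf H]$ has error at most $\eta\ge m^{-1/2}$ on $\Omega$. Let $\mathbf C$ be a union of accessible components, with $|\mathbf C|=k$. There is a constant $L_1$ such that, if $L_1\sqrt k\,\eta\le1$, then $m$ fresh pilot units yield an estimate of $Q[\mathbf C]$ with error at most $L_1\sqrt k\,\eta$ on some $\Omega'\subseteq\Omega$ with $\Pr(\Omega\setminus\Omega')\le2\alpha_0$.*

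*Proof.* Let $\mathbf A=An(S)\setminus\{S\}$ in $\mathcal G_{\mathbf H}$. Choose a topological order of $\mathbf H$ that starts with $\mathbf A$ and then $S$, and place $\bar{\mathbf H}$ before all of $\mathbf H$. Write $F(\cdot\mid\cdot)$ for conditionals computed from $F[\mathbf H]$ with $\bar{\mathbf h}$ held fixed. These equal $P_{\bar{\mathbf h}}(\cdot\mid\cdot,S=1)$. With $\mathrm{un}$ denoting a uniform distribution, define
$$\pi_1=\mathrm{un}(\bar{\mathbf h})\,P(\mathbf o_{\mathbf H})\,F(\mathbf t_{\mathbf H}\setminus\mathbf o_{\mathbf H}\mid\mathbf o_{\mathbf H}),$$
$$\pi_2=\mathrm{un}(\bar{\mathbf h},\mathbf a)\,F(\mathbf v\setminus(\bar{\mathbf h}\cup\mathbf a)\mid\mathbf a).$$

The set $\mathbf O_{\mathbf H}$ contains no descendant of $\bar{\mathbf H}$, and it separates the rest of $\mathbf T_{\mathbf H}$ from $S$. Therefore $\pi_1=\mathrm{un}(\bar{\mathbf h})P_{\bar{\mathbf h}}(\mathbf t_{\mathbf H})$. For $V_i\in\mathbf C\cap\mathbf A$, we have $\mathbf C_i\subseteq\mathbf C\cap\mathbf A$. By accessibility, all arguments of $\phi_i$ lie in $\mathbf T_{\mathbf H}\cup\bar{\mathbf H}$. Hence $\phi_i$ is the conditional of $V_i$ given its predecessors under $\pi_1$.

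For $V_i\in\mathbf C\setminus\mathbf A$, the variable $S$ precedes $V_i$ but is not an argument of $\phi_i$. Hence $\phi_i$ is the corresponding conditional under $\pi_2$.

By locality, each $\phi_i$ involves at most $d$ variables. Under either distribution, the conditional of any variable given its predecessors is uniform or is a mixture of its mechanisms $P(v_i\mid pa_i,u_i)$. For $\pi_2$, this uses that $S$ does not descend from the variable. These conditionals are therefore at least $\delta$.

Replace $F$ by $\hat F$ to obtain $\hat\pi_1$ and $\hat\pi_2$. Both have error at most $2\eta$, by Lemma 2. A draw from $\hat\pi_1$ requires one pilot unit, and a draw from $\hat\pi_2$ requires none. Apply Lemma 3 to each and multiply the results as in (1). □

*Proof of Theorem 1.* Discard unused steps. At most $r+1$ readings remain, since each is either the output or is used in a division. Give each reading and each division a fresh batch of $m$ pilot units, and set $\alpha_0=1/(20(2r+1))$.

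Follow the derivation while maintaining a common error bound $\eta$ for all estimated tables, on a shrinking event. Initially $B$ is exact, and we take $\eta=m^{-1/2}$. By Lemmas 2 and 4 and Fact 3, there is a constant $L_2\ge\max(L_1,2)$ such that:

- a marginalization preserves the bound $\eta$;
- a reading replaces it by $L_2\eta$;
- a division of width $k$ replaces it by $L_2\sqrt k\,\eta$.

These statements hold as long as the new bound is at most 1. Choose
$$m=\lceil9L_2^{4r+2}\,n_1\cdots n_r/\varepsilon^2\rceil.$$
Then every bound is at most $\varepsilon/3$, and the final event has probability at least $9/10$.

At any fixed assignment, the logarithmic error exceeds $\varepsilon$ with probability at most $1/10+2e^{-3}<1/5$. The table $Q[\mathbf E]$ has at most $\delta^{-d}$ cells. Fix one representative assignment for each, repeat the procedure independently $O(\log(2\delta^{-d}/\alpha))$ times, and take cellwise medians. Hoeffding's inequality and a union bound complete the proof. □

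## Appendix B. Proof of Theorem 2

We use Le Cam's two-point method (Tsybakov 2009) and the idea of making mixtures close by matching moments (see, e.g., Cai and Low 2011). As in CTB's non-recoverability proofs, one of the two models has no selection bias. The additional difficulty is to match moments while keeping the biased distributions exactly equal.

Let $\mathcal Z\subset[-1,1]$ be the set of zeros of the Chebyshev polynomial $T_q$. Identify functions on $\mathcal Z$ with vectors. For polynomials of degree less than $q$, let $D$ be the matrix that maps values on $\mathcal Z$ to values of the derivative. Unmarked norms are the maximum norm and its operator norm. For $\mathbf w\in\{-1,1\}^N$, write
$$p_\tau(\mathbf w)=\prod_{i=1}^N\frac{e^{\tau w_i}}{2\cosh\tau},\qquad\sigma=\frac{\rho}{\sqrt N}.$$
We repeatedly use $0\le(\log\cosh)''\le1$.

The first lemma shows that a shift of all $N$ mechanisms can be hidden by reweighting $\mathcal Z$.

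**Lemma 5 (Hidden Shift).** *We have $\|D^\top\|\le2q^3$. Let $s>0$ satisfy $\omega=3q^3s\le1$, and put $J=\exp(-sD^\top)$. Then $J$ preserves the sum of a vector. For real $\beta$ and $\mu:\mathcal Z\to[1/4,1]$, the measures*
$$g=\frac1q\sum_z\mu(z)\,p_{\beta+\sigma z},\qquad g'=\frac1q\sum_z(J\mu)(z)\,p_{\beta+\sigma(z+s)}$$
*satisfy $\sum_{\mathbf w}(g'-g)^2/g\le1620\,\omega^2(3\rho)^{2q}$.*

*Proof.* The Lagrange polynomial of a node $z$ is $\frac1q\big(1+2\sum_{i=1}^{q-1}T_i(z)T_i(\cdot)\big)$, so it is bounded by 2 on $[-1,1]$. Markov's polynomial inequality states that $\max|f'|\le(\deg f)^2\max|f|$ on this interval (Rivlin 1990). Each entry of $D$ is therefore at most $2q^2$ in magnitude, which gives the norm bound.

On polynomials $f$ of degree less than $q$, the matrix $e^{sD}$ acts as translation by $s$. Hence
$$\sum_z(J\mu)(z)f(z+s)=\sum_z\mu(z)f(z).\tag{3}$$
This holds for any vector $\mu$, and $f=1$ shows that sums are preserved.

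Consider $\Phi(z)=p_{\beta+\sigma z}/p_\beta$ as an analytic function of complex $z$ with values in $L^2(p_\beta)$. For $|z|\le1/\rho$, write $\sigma z=u+\mathrm iv$, so that $u^2+v^2\le1/N\le1/4$. Direct computation gives
$$\|\Phi(z)\|_2^2=\left(\frac{\cosh^2(\beta+u)+\sinh^2u}{\cosh^2(\beta+u)-\sin^2v}\right)^N\le\big(1+2(u^2+v^2)\big)^N\le e^2.$$
By Cauchy's estimate, the $i$th Taylor coefficient of $\Phi$ has norm at most $e\rho^i$. Let $\Psi$ be the remainder after the terms of degree less than $q$. Then $\|\Psi(z)\|_2\le6(3\rho)^q$ for $|z|\le3$. By Cauchy's estimate again, $\Psi'$ obeys the same bound for $|z|\le2$.

The polynomial part cancels by (3), leaving
$$\frac{g'-g}{p_\beta}=\frac1q\sum_z\Big[(J\mu-\mu)(z)\,\Psi(z+s)+\mu(z)\big(\Psi(z+s)-\Psi(z)\big)\Big].$$
Since $\|J\mu-\mu\|\le2\omega$ and $s\le\omega$, its $L^2(p_\beta)$-norm is at most $18\omega(3\rho)^q$.

Finally, the nodes sum to zero. The inequality of arithmetic and geometric means gives $g\ge\frac14e^{-N\sigma^2/2}p_\beta\ge p_\beta/5$. The claim follows from $5\cdot18^2=1620$. □

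The second lemma constructs the mechanism of a collider $Z\to Y\leftarrow X$. Property (a) will make the biased distributions equal. Property (b) will let Lemma 5 apply even though the pilot records the collider.

**Lemma 6 (Collider Parametrization).** *Let $0<\theta\le1/100$. On a finite set, let $A$ be a matrix and $\nu$ a positive vector with $\|A\|+\|\log\nu\|\le\theta/100$. Put $J=e^{-A}$ and $f=(J\mathbf 1)/\nu$, with entrywise division.*

*There are distributions $b,b'$ on $\{0,1\}$ and numbers $\kappa(0),\kappa(1)$ within $2\theta^2$ of 1, all depending only on $\theta$, and conditional distributions $K,K'$ on $\{-1,0,1\}$, such that:*

*(a) $K'(y\mid z,x)=K(y\mid z,x)\,\dfrac{e^{\theta y}}{f(z)\kappa(x)}$;*

*(b) with $\mu_y(z)=\sum_xb(x)K(y\mid z,x)$,*
$$(J\mathbf 1)(z)\sum_xb'(x)K'(y\mid z,x)=(J\mu_y)(z);$$

*(c) all entries of $b,b',K,K'$ are at least $1/4$.*

*Proof.* Let $a=(1+2\cosh\theta)/3$ and $\tilde f=J^{-1}\nu$. Define $\mu_{-1},\mu_0,\mu_1$ by the nonsingular system
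$$\sum_y\mu_y=\mathbf 1,\qquad\sum_ye^{\theta y}\mu_y=af,\qquad\sum_ye^{-\theta y}\mu_y=a\tilde f.\tag{4}$$
Put $\tilde\mu_y=e^{-\theta y}(J\mu_y)/(a\nu)$. The third and first equations of (4) give, respectively,
$$\sum_y\tilde\mu_y=\mathbf 1,\qquad\sum_ye^{\theta y}\tilde\mu_y=f/a.$$
Now set
$$K(y\mid\cdot,0)=2\mu_y-\tilde\mu_y,\qquad K(y\mid\cdot,1)=2\tilde\mu_y-\mu_y,$$
$$\kappa(0)=2a-\frac1a,\qquad\kappa(1)=\frac2a-a,$$
$$b=\Big(\frac13\cdot2,\ \frac13\Big),\qquad b'=\Big(\frac{a\kappa(0)}3,\ \frac{2a\kappa(1)}3\Big).$$
The entries of $b'$ sum to 1, and $1\le a\le1+\theta^2/2$ gives $|\kappa(x)-1|\le2\theta^2$. Also $\sum_yK=1$ and $\sum_ye^{\theta y}K=f\kappa$, so the table $K'$ defined by (a) sums to 1. The $b$-mixture of $K$ is $\mu_y$, and
$$\sum_xb'(x)K'(y\mid\cdot,x)=\frac{a\,e^{\theta y}\tilde\mu_y}{f}=\frac{J\mu_y}{J\mathbf 1}.$$
This proves (b).

For (c), put $\omega=\theta/100$ and $\Lambda=\mathrm{diag}(\log\nu)$. We have $f=e^{-\Lambda}e^{-A}\mathbf 1$ and $\tilde f=e^Ae^\Lambda\mathbf 1$. Their first-order terms are opposite, and their higher-order terms have norm at most $e^\omega-1-\omega\le\omega^2$. Solving (4) gives
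$$|\mu_1-\mu_{-1}|=\frac{a|f-\tilde f|}{2\sinh\theta}\le\frac{a(\omega+\omega^2)}\theta<0.0101,$$
$$\Big|\mu_1+\mu_{-1}-\frac23\Big|=\frac{a\,|(f+\tilde f)/2-1|}{\cosh\theta-1}\le\frac{2a\omega^2}{\theta^2}<0.0003.$$
Thus $|\mu_y-1/3|<0.006$. The definition of $\tilde\mu_y$ then gives $|\tilde\mu_y-\mu_y|<0.004$. It follows that $K>0.31$ and $K'\ge0.98K$. The bounds for $b$ and $b'$ are immediate. □

*Proof of Theorem 2.* We specify two models $M$ and $M'$ by their conditional distributions, each realized with independent private noise.

**Parameters.** Put
$$\theta_j=10\varepsilon\,\Gamma^{j-r}\le\frac1{100},\qquad\lambda_j=\frac{2\theta_j}N.$$
For $j\ge2$, put $s_j=\theta_{j-1}/(300q^3)$ and $J_j=\exp(-s_jD^\top)$. The definition of $\Gamma$ gives $\lambda_j=\sigma s_j$.

For $y\in\{-1,0,1\}$, choose $\beta_{j,y}\in[-0.6,0.6]$ such that
$$\left(\frac{\cosh(\beta_{j,y}+\lambda_j)}{\cosh\beta_{j,y}}\right)^N=e^{\theta_jy}.\tag{5}$$
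This requires the mean of $\tanh$ over $[\beta_{j,y},\beta_{j,y}+\lambda_j]$ to equal $y/2$. A solution exists by continuity, since $\lambda_j\le0.005$ and $\tanh0.59>1/2$.

For $j\ge2$, define $\nu_{j,y}$ and $f_{j,y}$ on $\mathcal Z$ by
$$\left(\frac{\cosh(\beta_{j,y}+\sigma z+\lambda_j)}{\cosh(\beta_{j,y}+\sigma z)}\right)^N=e^{\theta_jy}\,\nu_{j,y}(z),\qquad f_{j,y}=\frac{J_j\mathbf 1}{\nu_{j,y}}.\tag{6}$$
Comparison with (5) gives $\|\log\nu_{j,y}\|\le N\sigma\lambda_j=\rho^2s_j$. Therefore
$$\|s_jD^\top\|+\|\log\nu_{j,y}\|\le3q^3s_j=\theta_{j-1}/100.\tag{7}$$

**Mechanisms.** The variables $Z_j$ take values in $\mathcal Z$. Use the following distributions.

| Variable | $M$ | $M'$ |
|---|---|---|
| $\mathbf W_1$ given $Y_1=y$ | $p_{\beta_{1,y}}$ | $p_{\beta_{1,y}+\lambda_1}$ |
| $Z_j$, for $j\ge2$ | $\mathbf 1/q$ | $J_j\mathbf 1/q$ |
| $\mathbf W_j$ given $Y_j=y$, $Z_j=z$ | $p_{\beta_{j,y}+\sigma z}$ | $p_{\beta_{j,y}+\sigma z+\lambda_j}$ |

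For each $j\ge2$ and each value $y_j$, apply Lemma 6 with $\theta=\theta_{j-1}$, $A=s_jD^\top$, and $\nu=\nu_{j,y_j}$. This is permitted by (7). Use $K,K'$ as the two mechanisms of $Y_{j-1}$ given $(Z_j,X_{j-1})$ when $Y_j=y_j$. Use $b,b'$ as the two distributions of $X_{j-1}$. Neither these distributions nor $\kappa$ depend on $y_j$; denote them by $b_{j-1},b'_{j-1},\kappa_{j-1}$.

For $(X_r,Y_r)$, apply Lemma 6 on a one-point set, with $\theta=\theta_r$, $A=0$, and $\nu=1$. Here $f=1$.

Both models are $1/(2q)$-positive. For the $X_j$ and $Y_j$, this is Lemma 6(c). For $Z_j$, it follows from $\|J_j\mathbf 1-\mathbf 1\|<1/2$. Every parameter $\tau$ in the table has $|\tau|<0.7$, so each value of $W_{j,i}$ has probability greater than $1/6$.

**The biased distributions are equal.** By (5), (6), and Lemma 6(a), the ratios of the mechanisms of $M'$ to those of $M$ are as follows.

| Variables | Ratio |
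|---|---|
| $\mathbf W_1$ | $e^{\lambda_1\sum_iw_{1,i}}\,e^{-\theta_1y_1}$ |
| $Z_j,\mathbf W_j$, for $j\ge2$ | $e^{\lambda_j\sum_iw_{j,i}}\,e^{-\theta_jy_j}\,f_{j,y_j}(z_j)$ |
| $Y_{j-1}$, for $j\ge2$ | $e^{\theta_{j-1}y_{j-1}}\big/\big(f_{j,y_j}(z_j)\,\kappa_{j-1}(x_{j-1})\big)$ |
| $Y_r$ | $e^{\theta_ry_r}/\kappa_r(x_r)$ |
| $X_j$ | $b'_j(x_j)/b_j(x_j)$ |

All factors involving a $y_j$ or a $z_j$ cancel in the product. Thus
$$\frac{P'(\mathbf v)}{P(\mathbf v)}=h(\mathbf v):=\prod_{j=1}^r\frac{b'_j(x_j)}{b_j(x_j)\kappa_j(x_j)}\,e^{\lambda_j\sum_iw_{j,i}}.$$
The function $h$ involves only parents of $S$. In the notation of Lemma 6, each fraction is $a/2$ or $2a$, and each exponent has magnitude at most $2\theta_j$. Hence $3^{-r}\le h\le3^r$.

Set $P(S=1\mid\mathbf v)=3^{-r}h(\mathbf v)$ in $M$, and $P'(S=1\mid\mathbf v)=3^{-r}$ in $M'$. Both models are compatible with $\mathcal G_{r,N}$. Both have biased distribution $P'(\mathbf v)$, and both have sampling fraction $3^{-r}$.

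**The pilot distributions are close.** In either model, summing out the independent roots $X_j$ and $Z_j$ gives the factorization
$$P(\mathbf t)=P(y_r)\,\prod_{j=2}^rP(\mathbf w_j,y_{j-1}\mid y_j)\;P(\mathbf w_1\mid y_1).$$
We bound the Kullback–Leibler divergence of each factor under $M'$ from the same factor under $M$.

The first factors coincide, by Lemma 6(b). For the last factors, the divergence is at most $N\lambda_1^2/2=2\theta_1^2/N$.

For a middle factor, fix $y_j$ and $y_{j-1}$. By Lemma 6(b), the two resulting measures on $\mathbf w_j$ are exactly $g$ and $g'$ of Lemma 5, with $\mu=\mu_{y_{j-1}}$ and $\omega=\theta_{j-1}/100$. Sum the bound of that lemma over the three values of $y_{j-1}$. Since Kullback–Leibler divergence is at most $\chi^2$-divergence, this factor contributes at most $\theta_{j-1}^2(3\rho)^{2q}$.

The chain rule and $\Gamma^2\le N/4$ now give
$$\mathrm{KL}\big(P'(\mathbf t)\,\|\,P(\mathbf t)\big)\le\frac{2\theta_1^2}N+\frac{(r-1)\theta_r^2}{N^r}\le\frac{300\,\varepsilon^2}{N\Gamma^{2(r-1)}}.\tag{8}$$

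**The effects differ.** By Lemma 6, the target in $M'$ exceeds the target in $M$ by
$$K(1\mid0)\left(\frac{e^{\theta_r}}{\kappa_r(0)}-1\right)\ge\frac14\cdot\frac{\theta_r-2\theta_r^2}{1+2\theta_r^2}>\frac{\theta_r}5=2\varepsilon.$$
An estimator satisfying Definition 3 therefore distinguishes the models, with error at most $1/3$ under each. It receives the same $B$ in both, so the two laws of its $m$ pilot records have total variation distance at least $1/3$. Pinsker's inequality gives $m\cdot\mathrm{KL}\ge2/9$. Together with (8), this proves the theorem. □

## Appendix C. Proof of Proposition 1

(i) Let $m$ be the batch size in the proof of Theorem 1. Apply Lemma 3 with $\hat\pi=\pi=B$ and $k=n$. From $O(nm)$ biased draws, it gives a table $\hat B$ with error at most $m^{-1/2}$, outside an event of probability at most $\alpha_0$. This is the initial error bound used in that proof.

The only other use of $B$ is to complete records from $\mathbf T^0$ to $\mathbf T$. By Lemma 2, using $\hat B$ there adds at most $2m^{-1/2}$ to the error of $\hat\pi_1$ in Lemma 4. The proof is otherwise unchanged, apart from its constants.

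(ii) Let $N$ be odd, and let all variables take values $\pm1$. In both of the following models, $X$ is uniform and each $W_{1,i}$ independently equals $Y$ with probability $3/4$.

In $M$, let $Y$ be uniform and independent of $X$, and let $P(S=1\mid x,\mathbf w)=(2+x\,\mathrm{maj}(\mathbf w))/4$, where $\mathrm{maj}$ is the majority value. In $M'$, let $Y=X$ with probability $3/4$, and let $S$ be an independent fair coin.

The distributions of $(Y,\mathbf W_1)$ agree, while the effects differ by $1/4$. The two biased distributions are
$$P(\mathbf v)\,\frac{2+x\,\mathrm{maj}(\mathbf w)}2\qquad\text{and}\qquad P(\mathbf v)\,\frac{2+xy}2.$$
Their total variation distance is at most $P(\mathrm{maj}(\mathbf W_1)\ne Y)\le e^{-N/8}$, by Hoeffding's inequality. Estimating the effect within any $\varepsilon<1/8$, with probability at least $2/3$, therefore requires at least $e^{N/8}/3$ biased draws. □
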